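# EXACT CONVERGENCE ORDERS OF THE NEWTON–POTRA AND NEWTON–KURCHATOV METHODS AT STABLE TRANSVERSAL SOLUTIONS OF NONSMOOTH ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the Newton–Potra and Newton–Kurchatov methods, with pointwise divided differences, to a semilinear Dirichlet problem in any dimension. The second derivative of the nonlinearity is only a measure. The solution is nondegenerate and crosses the singular levels transversally, away from the boundary. We prove local convergence, for kinks of any size, with R-orders at least $1.769\ldots$ (the real root of $t^3=2t+2$) and $2\cos(\pi/9)=1.879\ldots$, respectively. If the nonlinearity is piecewise $C^3$ and the solution is stable and crosses a kink, these orders are exact on open sets of starting values. Thus the classical orders $1.839\ldots$ and $2$ fail. More generally, suppose that the nonsmooth part of the measure is locally of one sign and has correlation integral comparable to $h^D$, $0\le D<1$. Then the exact orders at a stable solution are the positive roots of $t^4=2t^2+2t+D$ and $t^3=3t+1+D$.

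2020 *Mathematics Subject Classification*: 65J15, 49M15, 35J61.

*Key words and phrases*: nondifferentiable operator, Newton–Potra method, Kurchatov method, convergence order, correlation dimension.

**1. Introduction.** Many nonsmooth problems have the form

$$H(u)\equiv F(u)+Q(u)=0,\tag{1.1}$$

where $F$ is differentiable and $Q$ need not be. Cătinaş [3] replaced the missing derivative by a first-order divided difference, which gives the Newton–secant method

$$u_{n+1}=u_n-[F'(u_n)+Q(u_n;u_{n-1})]^{-1}H(u_n).$$

Faster methods use a third point $w_n$:

$$\begin{aligned}u_{n+1}&=u_n-A_n^{-1}H(u_n),\qquad n\ge0,\\ A_n&=F'(u_n)+Q(u_n;u_{n-1})+Q(w_n;u_n)-Q(w_n;u_{n-1}).\end{aligned}\tag{1.2}$$

We treat two choices, labelled by the number $j$ of earlier iterates that are kept:

$$j=2:\quad w_n=u_{n-2},\qquad\qquad j=1:\quad w_n=2u_n-u_{n-1}.$$

The first is the Newton–Potra method [10, 12]. For the divided differences used below, the second gives $A_n=F'(u_n)+Q(2u_n-u_{n-1};u_{n-1})$, which is the Newton–Kurchatov method [7, 8].

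The classical orders of these methods are $1.839\ldots$ and $2$. They are proved under Lipschitz conditions on divided differences, which force $Q$ to be differentiable. Weaker conditions, of the type used in [6], admit nondifferentiable $Q$. Under such conditions Argyros, Shakhno, Shunkin and Yarmola [1] obtained a linear error bound for the Newton–Potra method, provided that the divided differences oscillate little. This leaves open the true order of (1.2) for the nonsmooth terms for which it was designed.

We answer this question for transversal solutions of the Dirichlet problem with

$$F(u)=-\Delta u+g(x,u),\qquad Q(u)=\varphi(u).\tag{1.3}$$

Here $Q(v;w)$ is multiplication by the scalar divided difference $\varphi[v(x),w(x)]$, and typical nonlinearities are $|u|$ and $\max\{u,0\}$. Theorem 2.1 gives local convergence to a nondegenerate solution that crosses the singular levels of $\varphi$ transversally in the interior. Its lower bound for the order depends on the correlation dimension of the measure $\varphi''$. Theorem 3.1 shows that this bound is exact if the solution is stable and the measure satisfies a sign condition and a two-sided scaling condition.

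The mechanism is as follows. Each step leaves an error whose gradient is large in a thin layer around the singular levels. The high order of the next step rests on a cancellation across that layer, and the gradient partly destroys the cancellation. At a kink, the error sizes $\epsilon_n$ therefore behave like solutions of

$$\epsilon_{n+1}=\epsilon_{n-1}^2\epsilon_{n-2}^2\quad(j=2),\qquad\qquad \epsilon_{n+1}=\epsilon_{n-1}^3\epsilon_{n-2}\quad(j=1).$$

The closest earlier results concern other methods. Potra, Qi and Sun [11] proved superlinear convergence of secant methods for scalar semismooth equations and for certain finite systems. Ulbrich [15] obtained orders for the semismooth Newton method in function spaces under strict complementarity conditions. The idea that transversality gives a superposition operator extra smoothness in dual Sobolev norms appears in the work of D. and G. Wachsmuth [16] on the signum function. To our knowledge, the orders found here and the mechanism behind them are new.

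**2. Local convergence.** Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^2$ boundary. Let $g,g_u,g_{uu}$ be continuous on $\overline\Omega\times\mathbb R$, and let $u^*\in C^2(\overline\Omega)$ solve (1.1), (1.3). Put $C_0^1=\{v\in C^1(\overline\Omega):v|_{\partial\Omega}=0\}$. The starting values $u_{-j},\dots,u_0$ are taken in $u^*+C_0^1$, and $A_n$ is inverted with zero boundary values. We write

$$e_n=u_n-u^*,\qquad \hat e_n=w_n-u^*.$$

The supremum norm and the norms of $L^p$ and $W^{k,p}$ are denoted by $\|\cdot\|_\infty$, $\|\cdot\|_p$ and $\|\cdot\|_{k,p}$. At a kink, $\varphi[y,y]=\varphi'(y)$ means the right derivative. We assume the following.

- **(A1)** $\varphi=\varphi_0+\psi$, where $\varphi_0\in C^3(\mathbb R)$, $\psi$ is continuous, and $\nu=\psi''$ is a nonzero finite signed measure with compact support $\Sigma\subset u^*(\Omega)$.
- **(A2)** (Transversality.) The set $\Gamma=\{x\in\overline\Omega:u^*(x)\in\Sigma\}$ lies in $\Omega$, and $\nabla u^*\ne0$ on $\Gamma$.
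- **(A3)** (Nondegeneracy.) Zero is not a Dirichlet eigenvalue of $A_*=-\Delta+g_u(x,u^*)+\varphi'(u^*)$.

Let $\mu=|\nu|$ and

$$m_h(y)=\mu([y-h,y+h]),\qquad I(h)=\int m_h\,d\mu=(\mu\times\mu)\{|y-y'|\le h\}.$$

The function $I$ is the correlation integral of $\mu$, and its exponent of decay is the correlation dimension [5]. For $0\le D\le1$ let $\tau_j(D)$ be the positive root of

$$t^4=2t^2+2t+D\quad(j=2),\qquad\qquad t^3=3t+1+D\quad(j=1).\tag{2.1}$$

As $D$ goes from $0$ to $1$, $\tau_2$ increases from $1.769\ldots$ to $1.839\ldots$, and $\tau_1$ increases from $2\cos(\pi/9)$ to $2$. The R-order [9] of a superlinearly convergent sequence is $\liminf_n(\log(1/\|e_n\|_\infty))^{1/n}$.

THEOREM 2.1. *Let $j\in\{1,2\}$ and assume* (A1)–(A3). *Suppose that $I(h)\le C_Ih^D$ for $0<h\le1$, where $0\le D\le1$; this always holds with $D=0$. Then, for all starting values sufficiently close to $u^*$ in $C^1(\overline\Omega)$, method* (1.2) *is well defined and converges to $u^*$ in $C^1(\overline\Omega)$ with R-order at least $\tau_j(D)$.*

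The proof needs some notation and three lemmas. Fix an open set $U\supset\Gamma$ such that $\overline U\subset\Omega$ and $\nabla u^*\ne0$ on $\overline U$. Fix $\chi\in C_c^\infty(\Omega;[0,1])$ and $X\in C_c^1(\Omega;\mathbb R^d)$ with

$$\chi=1,\qquad X=\nabla u^*/|\nabla u^*|^2\qquad\text{on }\overline U.$$

Choose $\rho>0$ so that the compact set $\{x\in\overline\Omega:\operatorname{dist}(u^*(x),\Sigma)\le2\rho\}$ lies in $U$.

Let $\max\{d,2\}<p<\infty$. Constants $C$ depend only on the problem and on $p$. By (A3) and the $L^p$ theory of the Dirichlet problem [13], $A_*:W_0^{1,p}\to W^{-1,p}$ is an isomorphism. We also use the estimate $\|v\|_{2,p}\le C\|\Delta v\|_p$ for $v\in W_0^{1,p}$ (see [4, Chapter 9]) and the Gagliardo–Nirenberg inequality

$$\|v\|_\infty\le C\|v\|_p^{1-d/p}\|v\|_{1,p}^{d/p}.\tag{2.2}$$

For a bounded Borel function or vector field $v$, put

$$\|v\|_*=\sup_{\|\zeta\|_{1,1}\le1}\int_\Omega|v|\,|\zeta|\,dx,\qquad N_h(v)=\int\sup\{|v(x)|:|u^*(x)-y|<h\}\,d\mu(y).$$

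Both quantities are at most $C\|v\|_\infty$. Moreover $\|v\|_{-1,p}\le C\|v\|_*$, both in $\Omega$ and for the extension of $v$ by zero to $\mathbb R^d$.

The first two lemmas are forms of the trace inequality and of the Helmholtz decomposition.

LEMMA 2.2. *There is $r_0\in(0,\rho]$ with the following property. If $\|v-u^*\|_{C^1}\le r_0$, and $k\ge0$ is a bounded Borel function vanishing at distance greater than $\rho$ from $\Sigma$, then $\|k(v)\|_*\le C\|k\|_{L^1(\mathbb R)}$.*

*Proof.* The function $k(v)$ vanishes outside $U$. For small $r_0$ we have $X\cdot\nabla v\ge1/2$ on $U$. Hence $k(v)\le2X\cdot\nabla(\tilde k(v))$ almost everywhere, where $\tilde k(y)=\int_{-\infty}^yk$. Integration by parts gives

$$\int_\Omega k(v)|\zeta|\le-2\int_\Omega\tilde k(v)\operatorname{div}(|\zeta|X)\le C\|k\|_{L^1}\|\zeta\|_{1,1}.\qquad∎$$

LEMMA 2.3. *Every $V\in C_c^1(U;\mathbb R^d)$ can be written as $V=\nabla W+E$, with $W\in W_0^{1,p}(\Omega)$ and*

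$$\|W\|_p+\|E\|_p\le C(\|V\|_*+\|\operatorname{curl}V\|_*),\qquad (\operatorname{curl}V)_{ik}=\partial_iV_k-\partial_kV_i.$$

*Proof.* The operator $(1-\Delta)^{-1}$ is bounded from $W^{-1,p}(\mathbb R^d)$ to $W^{1,p}(\mathbb R^d)$ [14, Chapter V]. Thus $G=(1-\Delta)^{-1}V$ satisfies $\|G\|_{1,p}\le C\|V\|_*$ and $\|\operatorname{curl}G\|_{1,p}\le C\|\operatorname{curl}V\|_*$. Also

$$V_k+\partial_k\operatorname{div}G=G_k-\sum_i\partial_i(\operatorname{curl}G)_{ik}.$$

Take $W=-\chi\operatorname{div}G$ and $E=\chi(V+\nabla\operatorname{div}G)+(\operatorname{div}G)\nabla\chi$. ∎

We now describe one step of (1.2). By the Hermite–Genocchi formula [2], $k!\,f[y_0,\dots,y_k]$ is the mean of $f^{(k)}$ over the convex combinations of the nodes. We use this formula as the definition when nodes coincide. Let $\Psi$ be a primitive of $\psi$. For functions $a,b,c$ write $u_a=u^*+a$, and similarly $u_b,u_c$. Define

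$$S(a,b,c)=ab\,\big(\Psi[u_a,u_b,u_c]-\Psi[u^*,u_a,u_b]\big).$$

The oscillation of $\psi'$ on $[y-\gamma,y+\gamma]$ is at most $m_\gamma(y)$. Therefore

$$|S(a,b,c)|\le|ab|\,m_\gamma(u^*)\qquad\text{if }|a|,|b|,|c|\le\gamma.\tag{2.3}$$

LEMMA 2.4. *There is $r>0$ with the following property. Suppose that $a=e_n$, $b=e_{n-1}$ and $c=\hat e_n$ belong to $C_0^1$, have $C^1$ norms at most $r$, and satisfy*

$$|a|\le\alpha,\quad|b|\le\beta,\quad|c|\le\gamma,\qquad0<\alpha\le\beta\le\gamma\le r.$$

*Put $S=S(a,b,c)$, $N=N_{2\gamma}$ and*

$$\Lambda=\alpha^2+\alpha\beta\gamma+\alpha\gamma N(\nabla b)+\alpha\beta N(\nabla c).$$

(i) *The operator $A_n$ is invertible, $e_{n+1}\in C_0^1$, and*

$$\|e_{n+1}\|_\infty+\|\nabla e_{n+1}-SX\|_\infty\le C\big(\Lambda+\beta\gamma N(\nabla a)\big)^{1-d/p}.$$

(ii) *Suppose also that $a,b,c$ are pairwise distinct at each point of $\overline U$, and that $\nabla a=sX+Z$ with bounded Borel $s,Z$ and $|s|\le1$. Let*

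$$\sigma=bc\,\Psi[u_a,u_a,u_b,u_c]\,s\,|X|^2\ \text{ on }U,\qquad\sigma=0\ \text{ elsewhere}.$$

*Then $\|\sigma\|_*\le C\beta\gamma N(s)$ and*

$$\|e_{n+1}-A_*^{-1}\sigma\|_\infty\le C\big(\Lambda+\beta\gamma\|Z\|_\infty+\beta\gamma^2N(s)\big)^{1-d/p}.$$

*Proof. Step 1: the error equation.* Take $r\le\min\{r_0,1\}$, and write $A_n=-\Delta+q$ and $A_*=-\Delta+q_*$. Then $|q-q_*|\le C\gamma+3m_\gamma(u^*)$. Since $\|m_\gamma\|_{L^1}=2\gamma\mu(\mathbb R)$, Lemma 2.2 gives $\|q-q_*\|_*\le C\gamma$. Hence

$$\|(A_n-A_*)v\|_{-1,p}\le C\gamma\|v\|_\infty\le C\gamma\|v\|_{1,p}.\tag{2.4}$$

For small $r$, the inverse $A_n^{-1}:W^{-1,p}\to W_0^{1,p}$ therefore exists and has norm at most $C$. Put

$$\mathcal Rf=a\,\big(f[u_a,u_b]+f[u_a,u_c]-f[u_b,u_c]-f[u^*,u_a]\big).$$

For $f\in C^3$, the recurrence for divided differences yields

$$\mathcal Rf=a^2f[u_a,u_b,u_c]-abc\,f[u^*,u_a,u_b,u_c].\tag{2.5}$$

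We have $A_ne_{n+1}=A_na-H(u_n)+H(u^*)$. Taylor's formula for $g$, and (2.5) for $\varphi_0$, give

$$\|A_ne_{n+1}-\mathcal R\psi\|_\infty\le C(\alpha^2+\alpha\beta\gamma).\tag{2.6}$$

As $\psi$ is Lipschitz, $|\mathcal R\psi|\le C\alpha$. Consequently

$$\|e_{n+1}\|_{2,p}\le C\alpha,\tag{2.7}$$

and $e_{n+1}\in C_0^1$.

*Step 2: a divergence identity.* We keep $A_n,a,b,c$ and $N$ fixed. In this step only, we replace $\psi$ and $\Psi$ in $\mathcal R\psi$, $S$ and $\sigma$ by their mollifications

$$\psi_\varepsilon(y)=\int\psi(y+z)\omega_\varepsilon(z)\,dz,\qquad\Psi_\varepsilon(y)=\int\Psi(y+z)\omega_\varepsilon(z)\,dz.$$

Here $\omega_\varepsilon$ is a smooth probability density supported in $(0,\varepsilon)$, and $\varepsilon<\gamma/2$. We omit the index $\varepsilon$. For (i) we take $s=0$ and $Z=\nabla a$, so that $\sigma=0$. In both cases put $\Lambda'=\Lambda+\beta\gamma N(Z)$.

Let $J$ be a second divided difference of $\psi$, or a third divided difference of $\Psi$, with nodes among $u^*,u_a,u_b,u_c$. Then $J$ has compact support in $U$. We claim that

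$$\|Jv\|_*\le CN(v)\qquad\text{for all bounded Borel }v.\tag{2.8}$$

Indeed, let $\bar v(y)=\sup\{|v(x)|:|u^*(x)-y|<3\gamma/2\}$, with $\sup\emptyset=0$, and let $k=\bar v\,|\psi_\varepsilon''|$. Fubini's theorem gives $\|k\|_{L^1}\le N(v)$. The function $|Jv|$ is bounded by the mean of $k(w)$ over the convex combinations $w$ of the nodes. So (2.8) follows from Lemma 2.2.

Now $S=abc\,\Psi[u^*,u_a,u_b,u_c]$, which is symmetric in $a,b,c$. It also equals $bc\,(\Psi[u_a,u_b,u_c]-\Psi[u^*,u_b,u_c])$. Regard $S$ as a function of the four variables $u^*,a,b,c$. Its partial derivatives are

$$\begin{aligned}R&=abc\,\psi[u^*,u_a,u_b,u_c],&T_a&=bc\,\Psi[u_a,u_a,u_b,u_c],\\T_b&=ac\,\Psi[u_a,u_b,u_b,u_c],&T_c&=ab\,\Psi[u_a,u_b,u_c,u_c].\end{aligned}$$

The chain rule gives

$$\nabla S=R\nabla u^*+T_asX+Y,\qquad Y=T_aZ+T_b\nabla b+T_c\nabla c.$$

By (2.8), $\|S\|_*+\|Y\|_*\le C\Lambda'$ and $\|\sigma\|_*\le C\beta\gamma N(s)$. On $U$, the field $X$ is parallel to $\nabla u^*$ and $X\cdot\nabla u^*=1$. Therefore

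$$\operatorname{div}(SX)=R+\sigma+X\cdot Y+S\operatorname{div}X,\qquad|\operatorname{curl}(SX)|\le C(|Y|+|S|).$$

By Lemma 2.3, $SX=\nabla W+E$ with $\|W\|_p+\|E\|_p\le C\Lambda'$. Substituting for $R$ in (2.5), we obtain

$$\mathcal R\psi-A_nW-\sigma=a^2\psi[u_a,u_b,u_c]+X\cdot Y+S\operatorname{div}X-\operatorname{div}E-qW.$$

The right side has $W^{-1,p}$ norm at most $C\Lambda'$. Hence $z=A_n^{-1}(\mathcal R\psi-\sigma)$ satisfies $\|z-W\|_{1,p}\le C\Lambda'$, and so

$$\|z\|_p+\|\nabla z-SX\|_p\le C\Lambda'.\tag{2.9}$$

*Step 3: removal of the mollification.* As $\varepsilon\to0$, $\psi'_\varepsilon$ converges boundedly and everywhere to the right derivative of $\psi$. Thus the mollified $\mathcal R\psi$ and $S$ converge boundedly and everywhere. In case (ii) the mollified $\sigma$ converges uniformly, because $u_a,u_b,u_c$ are distinct on $\overline U$. So (2.9) and the bound for $\|\sigma\|_*$ hold for the original $\psi$. By (2.6), estimate (2.9) also holds for $z=e_{n+1}-A_n^{-1}\sigma$.

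*Step 4: supremum norms.* In case (i), the bound for $\|e_{n+1}\|_\infty$ follows from (2.9), (2.7) and (2.2). Next, (2.5) and the passage to the limit give $|S+\mathcal R\Psi|\le C\alpha^2$. The first divided differences of $\Psi$ are Lipschitz in their nodes, so $\|\mathcal R\Psi\|_{1,p}\le C$. Hence the continuous field $\nabla e_{n+1}+X\mathcal R\Psi$ has $L^p$ norm at most $C\Lambda'$ and $W^{1,p}$ norm at most $C$. Now (2.2) completes the proof of (i).

In case (ii), (2.4) gives $\|(A_n^{-1}-A_*^{-1})\sigma\|_{1,p}\le C\beta\gamma^2N(s)$. So $e_{n+1}-A_*^{-1}\sigma$ has $L^p$ norm at most $C(\Lambda'+\beta\gamma^2N(s))$ and $W^{1,p}$ norm at most $C$. We apply (2.2) again. ∎

*Proof of Theorem 2.1.* We begin with estimates that will also be used in Section 3. Let $(\eta_i)_{i\ge-5}$ be a decreasing sequence of small positive numbers, and let $0<\zeta_i\le\eta_{i-1}$. Consider the conditions

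$$\begin{gathered}\|e_i\|_\infty\le\eta_i,\qquad\nabla e_i=s_iX+Z_i,\\|s_i|\le\eta_{i-1}\eta_{i-2}\,m_{3\eta_{i-1-j}}(u^*),\qquad\|Z_i\|_\infty\le\zeta_i.\end{gathered}\tag{2.10}$$

Suppose that they hold for $n-j\le i\le n$. If $\eta_{-5}$ is small enough, Lemma 2.4 applies with $\alpha=\eta_n$, $\beta=\eta_{n-1}$ and $\gamma=3\eta_{n-j}$. Put

$$P_n=\eta_n\eta_{n-1}\eta_{n-j},\qquad\delta_i=\eta_{i-1}\eta_{i-2}\eta_{i-1-j}^D.$$

For these indices $i$ we have

$$N(s_i)\le\eta_{i-1}\eta_{i-2}I(9\eta_{i-1-j})\le C\delta_i,\qquad N(\nabla e_i)\le C(\delta_i+\zeta_i).\tag{2.11}$$

It follows that

$$\Lambda\le C\Big(\eta_n^2+P_n+P_n\sum_{i=n-j}^{n-1}\frac{\delta_i+\zeta_i}{\eta_i}\Big).\tag{2.12}$$

For $j=1$ we have used $\nabla\hat e_n=2\nabla e_n-\nabla e_{n-1}$ and $N(\nabla e_n)\le C\eta_{n-1}$. We set

$$s_{n+1}=S(e_n,e_{n-1},\hat e_n),\qquad Z_{n+1}=\nabla e_{n+1}-s_{n+1}X.\tag{2.13}$$

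By (2.3), $s_{n+1}$ satisfies the bound in (2.10).

Now let $1<t<\tau_j(D)$ and $\zeta_i=\eta_i=\eta^{t^i}$, with $\eta>0$ small. Then

$$P_n=\eta_{n+1}^{\lambda_0},\qquad\delta_i=\eta_i^\kappa,\qquad\eta_{n-1}\eta_{n-j}\delta_n=\eta_{n+1}^\lambda,$$

where

$$\begin{gathered}\lambda_0=t^{-1}+t^{-2}+t^{-1-j},\qquad\kappa=t^{-1}+t^{-2}+Dt^{-1-j},\\\lambda=\lambda_0-\frac{1-\kappa}{t}=2t^{-2}+t^{-3}+t^{-1-j}+Dt^{-2-j}.\end{gathered}\tag{2.14}$$

Both $\lambda$ and $\lambda_0$ decrease in $t$. The equation $\lambda=1$ is (2.1), and $\lambda_0=1$ has the root $\tau_j(1)\le2$. Hence $\omega=\min\{2/t,\lambda_0,\lambda\}>1$.

For $i\le n$ we have $\delta_i/\eta_i=\eta_i^{\kappa-1}\le\max\{1,\delta_n/\eta_n\}$. So (2.11) and (2.12) give

$$\Lambda+\beta\gamma N(\nabla e_n)\le C\eta_{n+1}^\omega.$$

Choose $p$ with $(1-d/p)\omega>1$, and then choose $\eta$ small. Lemma 2.4(i) yields (2.10) for $i=n+1$.

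If $\|e_i\|_{C^1}\le\eta$ for $-j\le i\le0$, the induction starts with $s_i=0$. Then $\|e_n\|_\infty\le\eta^{t^n}$ for all $n\ge0$, and $e_n\to0$ in $C^1$. The choice $t=3/2$ gives a neighbourhood of convergence. For any other $t\in(1,\tau_j(D))$ we apply the same result to a sufficiently late tail of the sequence. ∎

REMARK 2.5. Compared with the general theorems of [1], for problem (1.3) we obtain:

- convergence with no restriction on the size of the jumps of $\varphi'$;
- an order of at least $1.769\ldots$ in place of a linear bound.

On the other hand, Theorem 2.1 is local and needs (A2), whereas the results of [1] are semi-local. By (2.7) with $\alpha=\|e_n\|_\infty$, the R-order is the same in the norms of $C$, $C^1$ and $W^{2,p}$.

**3. Exact convergence order.** We call $u^*$ *stable* if the first Dirichlet eigenvalue of $A_*$ is positive. This holds, for example, if $g(x,\cdot)+\varphi$ is nondecreasing for every $x$. The Green function of $A_*$ is then bounded below by a positive constant on $\overline U\times\overline U$, by the maximum principle and Harnack's inequality. Thus every bounded $\sigma\ge0$ that vanishes outside $U$ satisfies

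$$A_*^{-1}\sigma\ge C^{-1}\int_\Omega\sigma\,dx\qquad\text{on }\overline U.\tag{3.1}$$

THEOREM 3.1. *Let $j\in\{1,2\}$, assume* (A1) *and* (A2), *and let $u^*$ be stable. Suppose that the positive and negative parts of $\nu$ have disjoint supports, and that for some $0\le D<1$,*

$$C_I^{-1}h^D\le I(h)\le C_Ih^D,\qquad0<h\le1.$$

*Then every neighbourhood of $(u^*,\dots,u^*)$ in $(u^*+C_0^1)^{j+1}$ contains a nonempty open set of starting values for which*

$$\lim_{n\to\infty}\Big(\log\frac1{\|e_n\|_\infty}\Big)^{1/n}=\tau_j(D).$$

*Hence the R-order of method* (1.2) *at $u^*$, that is, the infimum of the R-orders over all sufficiently close starting values, equals $\tau_j(D)$.*

*Proof. Step 1: parameters.* Let $\tau=\tau_j(D)$ and evaluate (2.14) at $t=\tau$. Then $\lambda=1$. Since $D<1$, we have $\tau<2$ and $\lambda_0>1$, and hence $\kappa<1$. Put

$$\xi_i=\eta^{\tau^i},\qquad\eta_i=K^{-1}\xi_i^{1-\theta},\qquad\underline\eta_i=K\xi_i^{1+\theta},\qquad\zeta_i=\xi_i^{1-2\theta},\qquad p=d/\theta.$$

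We shall choose first $\theta>0$ small, then $K$ large, and finally $\eta$ small. Constants $C$ do not depend on $K$, $\eta$ or $n$, while $C_K$ may depend on $K$. The symbol $o(1)$ refers to $\eta\to0$, uniformly in $n$ and $x$.

We require $\tau(1-2\theta)>1+\theta$. Then $\zeta_i\le\eta_{i-1}$ for small $\eta$, and $\eta_i/\underline\eta_{i-1}=o(1)$. The equality $\lambda=1$ means that

$$\xi_{n-1}^2\xi_{n-2}\xi_{n-j}\xi_{n-1-j}^D=\xi_{n+1}.\tag{3.2}$$

We introduce an auxiliary function $e_{-1-j}$, which is not an iterate, and define $\hat e_{-1}$ by the same rule as $\hat e_n$. We prove the following statement by induction on $n\ge0$.

**(H$_n$)** For $-1-j\le i\le n$, conditions (2.10) hold and $e_i\ge\underline\eta_i$ on $\overline U$. Moreover, $s_n=S(e_{n-1},e_{n-2},\hat e_{n-1})$.

*Step 2: starting values.* For $-1-j\le i\le-1$ let $e_i=\xi_i\chi$ and $s_i=0$. These errors are constant on $U$. Therefore $s_0=S(e_{-1},e_{-2},\hat e_{-1})$ has the form $k(u^*)$, where $k$ is continuous and $k(u^*)=0$ outside $U$. Writing $S$ as a third divided difference and using the Hermite–Genocchi formula, we get

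$$\|k\|_{L^1}\le C\xi_{-1}\xi_{-2}\xi_{-1-j}=C\xi_0^{\lambda_0}.$$

Define

$$e_0=\xi_0\chi+|X|^2\int_{-\infty}^{u^*}k(y)\,dy\ \in C_0^1.$$

Since $|X|^2\nabla u^*=X$ on $U$, we have $\|\nabla e_0-s_0X\|_\infty\le C\xi_0$. Also $e_0=\xi_0(\chi+o(1))$. Thus (H$_0$) holds, and all bounds on $e_i$ and $Z_i$ are strict.

Now perturb $e_{-j},\dots,e_0$ slightly in $C_0^1$. The function $s_0$ changes continuously in the supremum norm, because its nodes are distinct on $\overline U$. Its bound in (2.10) follows from (2.3). So (H$_0$) holds on a nonempty open set of starting values, and this set is arbitrarily close to $(u^*,\dots,u^*)$ when $\eta$ is small.

*Step 3: the remainder.* Assume (H$_n$). On $\overline U$ we have $0<e_i/e_{i-1}=o(1)$, so $e_n,e_{n-1},\hat e_n$ are distinct there. We apply Lemma 2.4(ii) with $s=s_n$, $Z=Z_n$ and the same $\alpha,\beta,\gamma$ as before.

By (2.11) and (2.12), the quantity $\Lambda+\beta\gamma\zeta_n+\beta\gamma^2N(s_n)$ is bounded by $C_K$ times a finite sum of powers of $\xi_{n+1}$. Their exponents are independent of $n$ and continuous in $\theta$. At $\theta=0$ each exponent is one of

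$$\frac2\tau,\qquad\lambda_0,\qquad\lambda_0-\frac{1-\kappa}{\tau^2},\qquad\lambda_0-\frac{1-\kappa}{\tau^3},\qquad1+\tau^{-1-j}.$$

All of these exceed $1$, because $\lambda_0-(1-\kappa)/\tau=1$ and $\kappa<1$. We can therefore fix $\theta$ so small that

$$\big(\Lambda+\beta\gamma\zeta_n+\beta\gamma^2N(s_n)\big)^{1-\theta}\le C_K\xi_{n+1}^{1+2\theta}.$$

Lemma 2.4(ii), (2.11) and (3.2) now give

$$\|e_{n+1}-A_*^{-1}\sigma\|_\infty=o(1)\,\underline\eta_{n+1},\qquad\|A_*^{-1}\sigma\|_\infty\le C\eta_{n-1}\eta_{n-j}\delta_n=CK^{-3-D}\eta_{n+1}.\tag{3.3}$$

With definition (2.13), Lemma 2.4(i) gives, for small $\eta$,

$$\|Z_{n+1}\|_\infty\le C_K\xi_{n+1}^{(1-\theta)^2}\le\zeta_{n+1}.\tag{3.4}$$

*Step 4: positivity of the main term.* Up to a quadratic polynomial, $\Psi(z)=\frac12\int(z-y)_+^2\,d\nu(y)$. Hence

$$\Psi[u^*+y_0,\dots,u^*+y_3]=\int B(y-u^*)\,d\nu(y),$$

where $B(y)$ is the divided difference of $z\mapsto\frac12(z-y)_+^2$ at the knots $y_0,\dots,y_3$. This B-spline is nonnegative and is supported in the convex hull of the knots [2].

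Fix $x\in U$. Let $B_1$ have the knots $e_n,e_n,e_{n-1},\hat e_n$, and let $B_2$ have the knots $0,e_{n-1},e_{n-2},\hat e_{n-1}$. For small $\eta$, an interval of radius $3\eta_{n-1-j}$ meets at most one of the supports of $\nu^+$ and $\nu^-$. Therefore

$$\sigma=|X|^2e_{n-1}^2e_{n-2}\,\hat e_n\hat e_{n-1}\iint B_1(y-u^*)B_2(y'-u^*)\,d\mu(y)\,d\mu(y').\tag{3.5}$$

Put $\ell=e_{n-j}$ and $\ell'=e_{n-1-j}$. For both methods $\hat e_n\hat e_{n-1}\ge\ell\ell'/2$. In particular, $\sigma\ge0$.

The only knot of $B_1$ above $\ell/3$ is $\ell$, and all its knots lie in $[-\ell,\ell]$. Hence

$$B_1(y)=\frac{(\ell-y)^2}{2\prod_{y_i\ne\ell}(\ell-y_i)}\ge\frac1{C\ell}\qquad\text{for }\ell/3\le y\le2\ell/3.\tag{3.6}$$

The knots of $B_2$ are $0,\ell,\ell',z$, where $z=e_{n-1}$ if $j=2$, and $z=2\ell-\ell'$ if $j=1$. For $\ell/3\le y\le\ell'/2$ this gives

$$\ell'B_2(y)=\frac{(\ell'-y)^2}{2(\ell'-\ell)(\ell'-z)}-\frac{\ell'(\ell-y)_+^2}{2\ell(\ell-z)(\ell'-\ell)}.$$

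The first term is always at least $1/16$, and the second vanishes for $y\ge\ell$. Let $y\le\ell$. If $j=1$, the second term is $o(1)$. If $j=2$, the first term is $1/2+o(1)$ and the second is at most $2/9+o(1)$. In every case,

$$B_2(y)\ge\frac1{20\ell'}\qquad\text{for }\ell/3\le y\le\ell'/2.\tag{3.7}$$

*Step 5: the mass of the main term.* Define

$$\Omega_y=\{x\in U:|y-u^*(x)-\ell(x)/2|\le\ell(x)/6\},\qquad M=\{(y,y')\in\Sigma^2:0\le y'-y\le\underline\eta_{n-1-j}/4\}.$$

If $(y,y')\in M$ and $x\in\Omega_y$, then $y-u^*$ lies in the range of (3.6), and $y'-u^*$ lies in the range of (3.7). So (3.5) implies

$$\int_\Omega\sigma\,dx\ge C^{-1}\underline\eta_{n-1}^2\underline\eta_{n-2}\iint_M|\Omega_y|\,d\mu(y)\,d\mu(y').$$

We claim that $|\Omega_y|\ge C^{-1}\underline\eta_{n-j}$ for all $y\in\Sigma$. Choose $x_0\in\Gamma$ with $u^*(x_0)=y$. By (A2) and compactness, $U$ contains a cylinder of fixed dimensions, centred at $x_0$ and with axis parallel to $\nabla u^*(x_0)$, on whose two bases $u^*-y$ has opposite signs and is uniformly bounded away from zero. For small $\eta$, the function $y-u^*-\ell/2$ therefore vanishes somewhere on each segment that joins the bases parallel to the axis. Its Lipschitz constant is at most $C$, and $\ell\ge\underline\eta_{n-j}$. So each such segment meets $\Omega_y$ in a set of length at least $C^{-1}\underline\eta_{n-j}$. Fubini's theorem proves the claim.

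By symmetry, $(\mu\times\mu)(M)\ge\frac12I(\underline\eta_{n-1-j}/4)$. Using (3.1), the lower bound for $I$, and (3.2), we obtain on $\overline U$

$$A_*^{-1}\sigma\ge C^{-1}\underline\eta_{n-1}^2\underline\eta_{n-2}\underline\eta_{n-j}\underline\eta_{n-1-j}^D=C^{-1}K^{3+D}\underline\eta_{n+1}.\tag{3.8}$$

*Step 6: conclusion.* Fix $K\ge1$ with $K^3\ge2C$ for the constants in (3.3) and (3.8), and then take $\eta$ small. Estimates (3.3), (3.4) and (3.8), together with (2.13) and (2.3), give (H$_{n+1}$). Thus

$$\eta^{(1+\theta)\tau^n}\le\|e_n\|_\infty\le\eta^{(1-\theta)\tau^n}\qquad\text{for all }n\ge0,$$

which proves the stated limit. The last assertion follows from Theorem 2.1. ∎

**4. Examples.** We check the hypotheses for three kinds of nonlinearity.

*Kinks.* Let $\varphi$ be continuous and piecewise $C^3$, with one-sided derivatives up to order three at finitely many break points $y_i\in u^*(\Omega)$. Suppose that $\varphi'$ has a jump $J_i\ne0$ at each $y_i$, and that no $y_i$ is a critical value or a boundary value of $u^*$. Take smooth cutoffs $\chi_i\ge0$, equal to $1$ near $y_i$ and with small disjoint supports. Put

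$$\nu=\sum_i\chi_i\,(\varphi''+L\operatorname{sgn}J_i),$$

where $L$ bounds the absolutely continuous part of $\varphi''$ on these supports. Then $\varphi''-\nu$ is a $C^1$ function, so (A1) and (A2) hold. Each summand has one sign, and $J_1^2\le I(h)\le\mu(\mathbb R)^2$. Thus $D=0$. At a stable solution the orders are exactly $1.769\ldots$ and $2\cos(\pi/9)$, however small the jumps are.

*Powers.* Let $\varphi(u)=u_+^r$ with $r>1$, and let $0\in u^*(\Omega)$ be neither a critical value nor a boundary value. Take $\nu=\chi_0\varphi''$, where $\chi_0$ is a cutoff near $0$. Separating the pairs with $\min\{y,y'\}\le h$ from the others gives

$$\mu([0,h])^2\le I(h)\le\mu([0,2h])^2+Ch\int_h^1y^{2r-4}\,dy.$$

For $1<r<3/2$, Theorem 3.1 applies at stable solutions with $D=2r-2$. For $r\ge3/2$, Theorem 2.1 applies with every $D<1$, so the order is at least $\tau_j(1)$. Hence, at a stable solution, the classical orders survive if and only if $r\ge3/2$. For comparison, $\varphi''$ is locally Lipschitz only when $r\ge3$.

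*A fractal nonlinearity.* Let $\nu$ be the middle-thirds Cantor measure, scaled to $[0,1/8]$, and let $\varphi'$ be its distribution function. For $y\in\Sigma$, $m_h(y)$ is comparable to $h^D$ with $D=\log2/\log3$. The same is therefore true of $I(h)$.

For a concrete problem, let $\Omega$ be the unit ball and take

$$u^*=\tfrac14-|x|^2,\qquad g(x,u)=-2d-\varphi(u^*(x)).$$

The only critical value is $1/4$, and the boundary value is $-3/4$. Each $\varphi$ in the table is nondecreasing, so $u^*$ is stable. The entries are rounded roots of (2.1), not experimental estimates.

| $\varphi(u)$ | $D$ | Newton–Potra | Newton–Kurchatov |
|---|---|---|---|
| $u_+$ | $0$ | $1.769$ | $1.879$ |
| $u_+^{5/4}$ | $1/2$ | $1.806$ | $1.942$ |
| primitive of the Cantor function | $\log2/\log3$ | $1.815$ | $1.958$ |
| $u_+^r$, $r\ge3/2$ | any $D<1$ in Theorem 2.1 | at least $1.839$ | at least $2$ |

**5. Conclusions.** At nondegenerate transversal solutions of problem (1.3), both three-point methods converge superlinearly with no smallness condition on the nonsmooth term. Their classical orders do not survive a kink crossed by a stable solution. Under the hypotheses of Theorem 3.1, the exact order depends only on the correlation dimension of the measure $|\psi''|$. It is independent of the space dimension, the domain and the size of the nonsmooth term.

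Exactness is proved for an open set of starting values, and other starting values may converge faster. Exactness at unstable solutions, and the case of singular levels that meet the boundary or a critical point, are not treated here.

**References**

[1] I. K. Argyros, S. Shakhno, Yu. Shunkin and H. Yarmola, *Extended convergence analysis of the Newton–Potra method under weak conditions*, Appl. Math. (Warsaw), published online 2021, DOI 10.4064/am2406-7-2020.

[2] C. de Boor, *Divided differences*, Surv. Approx. Theory 1 (2005), 46–69.

[3] E. Cătinaş, *On some iterative methods for solving nonlinear equations*, Rev. Anal. Numér. Théor. Approx. 23 (1994), 47–53.

[4] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[5] P. Grassberger and I. Procaccia, *Characterization of strange attractors*, Phys. Rev. Lett. 50 (1983), 346–349.

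[6] M. A. Hernández and M. J. Rubio, *The Secant method for nondifferentiable operators*, Appl. Math. Lett. 15 (2002), 395–399.

[7] M. A. Hernández-Verón and M. J. Rubio, *On the local convergence of a Newton–Kurchatov-type method for non-differentiable operators*, Appl. Math. Comput. 304 (2017), 1–9.

[8] V. A. Kurchatov, *On a method of linear interpolation for the solution of functional equations*, Dokl. Akad. Nauk SSSR 198 (1971), 524–526 (in Russian).

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[10] F. A. Potra, *On an iterative algorithm of order 1.839… for solving nonlinear operator equations*, Numer. Funct. Anal. Optim. 7 (1984–1985), 75–106.

[11] F. A. Potra, L. Qi and D. Sun, *Secant methods for semismooth equations*, Numer. Math. 80 (1998), 305–324.

[12] S. M. Shakhno, A.-V. I. Babjak and H. P. Yarmola, *Combined Newton–Potra method for solving nonlinear operator equations*, J. Numer. Appl. Math. 3 (2015), 170–178 (in Ukrainian).

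[13] C. G. Simader, *On Dirichlet's Boundary Value Problem*, Lecture Notes in Math. 268, Springer, Berlin, 1972.

[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, Princeton, 1970.

[15] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim. 13 (2003), 805–841.

[16] D. Wachsmuth and G. Wachsmuth, *Continuous differentiability of the signum function and Newton's method for bang-bang control*, arXiv:2509.24829 (2025).
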